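\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand\RR{\mathbb{R}}
\newcommand\rmap{\boldsymbol{\Phi}}
\newcommand\RZ{\boldsymbol{R}}
\newcommand\xset{\mathcal{X}}
\newcommand\one{\mathbf{1}}
\newcommand\Fib{\mathtt{Fib}}

\title[Stability of non-degenerate ReLU networks]{The worst-case stability exponent\\ of non-degenerate ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stock and Gribonval showed that the parameters of a non-degenerate ReLU network are locally determined, up to rescalings, by finitely many values of its realization, and asked how stable such a recovery is. An error $\delta$ on the values can cause an error of order $\delta^{1/\kappa}$ on the parameters, and we determine how large $\kappa$ can be. For fully connected networks with scalar input and output and width at most $w$, the worst exponent is $1$ with one hidden layer, $2^{\Theta(w)}$ with two, and $2^{\Theta(w^2)}$ with any fixed larger number. From three hidden layers on, it is thus exponential in the number of parameters, as for an arbitrary polynomial system of bounded degree. The lower bounds hold even if the realization is observed on the whole of an arbitrarily large ball.
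\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Whoever tries to read the weights of a neural network from its outputs only knows these outputs approximately. The use one can make of an identifiability theorem therefore depends on how errors propagate from the function back to the parameters. For networks based on the Rectified Linear Unit (ReLU), Stock and Gribonval~\cite{SG} introduced a rescaling-invariant embedding $\rmap(\theta)$ of the parameters, together with a condition, \emph{non-degeneracy}, which characterizes local identifiability from finitely many samples taken away from the activation boundaries. They left open the sensitivity of the recovery to inexact samples \cite[Section~2.9]{SG}. In this paper, we determine at each fixed depth how much stability non-degeneracy guarantees.

We first review what is known on identifiability and stability, then the sources of the algebraic ideas that we use, and finally some consequences.

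\subsection*{Around Inverse Stability}
Bona-Pellissier, Malgouyres and Bachoc~\cite{BMB} give a sufficient condition for local identifiability in terms of the rank of a Jacobian. Under this condition the recovery is Lipschitz stable. Grillo and Mont\'ufar~\cite{GM} show that the rank reaches its expected value somewhere in every architecture whose input and hidden widths are at least two. Stable recovery of structured \emph{linear} networks is studied by Malgouyres and Landsberg~\cite{ML}.

On the negative side, Petersen, Raslan and Voigtlaender~\cite{PRV} show that uniformly close realizations need not have close parameters. Elbr\"achter, Berner and Grohs~\cite{EBG} list such pathologies for shallow networks, and restore stability in a Sobolev norm on a restricted parameter set. These works do not quantify the loss of stability around a parameter that \emph{is} locally identifiable, and we know of no earlier lower bound on the exponent in that setting.

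\subsection*{Exponents and Encodings}
Our upper bounds for deep networks rest on the effective {\L}ojasiewicz inequality of Gwo\'zdziewicz~\cite{Gw}. Chains of equations such as $u_{i+1}=u_i^2$ are the classical source of large exponents, for polynomials~\cite{Ko} as well as for semidefinite programs~\cite{St}. Abrahamsen, Adamaszek and Miltzow~\cite{AAM} build squares from additions and inversions, and Bertschinger \emph{et al.}~\cite{BHJMW} encode such equations in a finite training set for a shallow network. In our setting the equations cannot be selected through the samples. Every input may be observed, and every weight, including those equal to zero, has to be determined.

We also borrow two facts about ReLU networks. A breakpoint hidden by the next layer may be free to move, as studied by Gegenfurtner, Grillo and Mont\'ufar~\cite{GGM}. Reversing some neurons lets a layer oscillate on all of its linear pieces, as in the work of Serra, Tjandraatmadja and Ramalingam~\cite{STR}.

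\subsection*{Consequences}
For our networks with three hidden layers and $P$ parameters, each additional correct digit of the parameters asymptotically costs $2^{\Omega(P)}$ digits of the realization. From $N$ noisy samples, no estimator converges uniformly near these parameters faster than $N^{-2^{-\Omega(P)}}$, however the samples are placed in a given bounded set.

\medskip
Section~\ref{sec:general} sets the notation and states the results. The upper bounds are proved in Section~\ref{sec:upper}. The lower bounds are proved in Section~\ref{sec:two} for two hidden layers and in Section~\ref{sec:three} for deeper networks.

\section{General setting and main results}\label{sec:general}

We write $\sigma(t)=\max(t,0)$. Networks are fully connected, with $L\geq2$ affine layers, hence $L-1$ hidden layers. The vector $\theta\in\RR^P$ collects all weights and biases, none of which is constrained, and $\RZ_\theta$ is the function computed by the network. A parameter is \emph{admissible} if each hidden neuron has a nonzero incoming weight and a nonzero outgoing weight. \emph{Rescaling} a hidden neuron by $\lambda>0$ multiplies its incoming weights and bias by $\lambda$ and its outgoing weights by $1/\lambda$.

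\subsection{The embedding and non-degeneracy}
The vector $\rmap(\theta)$ has one coordinate for each path ending at an output neuron. This coordinate is the product of the weights along the path, times the bias of its first neuron unless that neuron is an input. Rescalings change neither $\rmap(\theta)$ nor $\RZ_\theta$.

Let $\xset_\theta$ be the set of inputs at which no hidden pre-activation vanishes.\footnote{Equivalently, the activations are locally constant around $(\theta,x)$. This is the description of $\xset_\theta$ used in the proofs of~\cite{SG}. For the networks built below it is also the complement of the bent hyperplanes.} For $x\in\xset_\theta$, the binary vector $a(\theta,x)$ records which hidden neurons are active. We call these vectors the \emph{patterns} of $\theta$. Given a pattern $a$ and any parameter $\theta'$, replacing the ReLU of each hidden neuron $\nu$ by multiplication with $a_\nu$ yields an affine map $\RZ^a_{\theta'}$, the \emph{frozen realization}. Frozen pre-activations are defined in the same way. Expanding over paths gives
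\[
\RZ^{a(\theta,x)}_{\theta'}(x)=\boldsymbol{C}_{\theta,x}\,\rmap(\theta')
\]
for a matrix $\boldsymbol C_{\theta,x}$ independent of $\theta'$. Set $\mathtt V(\theta)=\bigcap_{x\in\xset_\theta}\ker\boldsymbol C_{\theta,x}$.

\begin{definition}[Non-degeneracy~\cite{SG}]
An admissible $\theta$ is non-degenerate if, for all $\theta'$ near $\theta$, the relation $\rmap(\theta')-\rmap(\theta)\in\mathtt V(\theta)$ forces $\rmap(\theta')=\rmap(\theta)$.
\end{definition}

By \cite[Theorem~5]{SG}, this holds exactly when the values of $\RZ_\theta$ on some finite subset of $\xset_\theta$ determine $\theta$ locally, up to rescalings.

\subsection{The stability exponent}

\begin{definition}[Stability]
Let $\kappa\geq1$. A parameter $\theta$ is $\kappa$-stable from a set $\xset$ if there is $C<\infty$ such that, for all $\theta'$ near $\theta$,
\[
\|\rmap(\theta')-\rmap(\theta)\|\leq C\,\Big(\sup_{x\in\xset}\|\RZ_{\theta'}(x)-\RZ_\theta(x)\|\Big)^{1/\kappa}.
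\]
We denote by $\kappa(\theta)$ the infimum of the $\kappa$ for which $\theta$ is $\kappa$-stable from some bounded set.
\end{definition}

Once rescalings are normalized, the left-hand side is comparable to $\|\theta'-\theta\|$ (Lemma~\ref{lem:slice}). Let $\kappa_{\max}(L,w)$ be the supremum of $\kappa(\theta)$ over the non-degenerate networks with scalar input and output, $L$ affine layers, and hidden widths at most $w$.

\begin{theorem}\label{th:main}
As $w\to\infty$,
\[
\kappa_{\max}(2,w)=1,\qquad \kappa_{\max}(3,w)=2^{\Theta(w)},\qquad \kappa_{\max}(L,w)=2^{\Theta(w^2)}\ \text{ for each fixed }L\geq4 .
\]
\end{theorem}

Since $P\leq2Lw^2$ for these networks, this follows from the next two theorems.

\subsection{Upper and lower bounds}

\begin{theorem}\label{th:upper}
A non-degenerate $\theta$ is $\kappa$-stable from a finite subset of $\xset_\theta$, where one can take
\begin{enumerate}[a)]
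\item $\kappa=(2L-1)^P$ on any architecture;
\item $\kappa=1$ if $L=2$;
\item $\kappa=5^{2n_1+n_2+2}$ if the layers have widths $(1,n_1,n_2,1)$.
\end{enumerate}
\end{theorem}

\begin{definition}[Flex]
A flex of order $\kappa$ of $\theta$ is a family $\theta_\epsilon\to\theta$, as $\epsilon\to0^+$, such that $\|\rmap(\theta_\epsilon)-\rmap(\theta)\|\geq c\,\epsilon$ for some $c>0$, and $\RZ_{\theta_\epsilon}-\RZ_\theta=O(\epsilon^\kappa)$ uniformly on each bounded set.
\end{definition}

A flex of order $\kappa$ implies $\kappa(\theta)\geq\kappa$. We write $\Fib_1=\Fib_2=1$, $\Fib_3=2,\dots$ for the Fibonacci numbers.

\begin{theorem}\label{th:lower}
Fix any input and output dimensions.
\begin{enumerate}[a)]
\item For every $k\geq1$, some non-degenerate network with $L=3$ and hidden widths $6k+8$ and $4k+2$ has a flex of order $2^k$.
\item For every $L\geq4$ and every positive multiple $n$ of $3$, some non-degenerate network with $L$ affine layers and hidden widths at most $200n$ has a flex of order $\Fib_{n^2}\geq2^{n^2/2}$.
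\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\theta$ be one of these networks and $\kappa$ the order of its flex. Suppose that a realization is observed at $N$ adaptively chosen points of a fixed bounded set, with independent standard Gaussian noise. There are $c'>0$ and $\theta^{N}\to\theta$ such that, for large $N$, every estimator of $\rmap$ errs by at least $c'N^{-1/(2\kappa)}$ with probability at least $1/4$, either under $\theta$ or under $\theta^N$.
\end{corollary}

\begin{proof}
The Kullback--Leibler divergence between the observations under $\theta$ and under $\theta_\epsilon$ is at most $CN\epsilon^{2\kappa}$. Choose $\epsilon$ so that this bound is $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, so every test between the two parameters fails with probability at least $1/4$ under one of them. Apply this to the test selecting the embedding closest to the estimate.
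\end{proof}

\subsection{A glimpse at the constructions}
The difference of two neurons $\sigma(g+\eta)-\sigma(g-\eta)$ reveals the function $g$ near its zeros, and only its sign elsewhere. With a last hidden layer made of such pairs, we can choose which affine pieces of the earlier layers are seen. With two hidden layers, the unknowns that remain are positions of first-layer breakpoints, and we chain $\Theta(w)$ of them by squarings. With three hidden layers, the unknowns are individual \emph{weights}. Each breakpoint can then host $\Theta(w)$ multiplications at once, which lets $O(w)$ neurons carry a single chain of length $\Theta(w^2)$.

\subsection{Discussion}
\subsubsection*{Worst case and typical case.}
Our examples are exceptional parameters. They violate the rank condition of~\cite{BMB} for every sample, and Theorem~\ref{th:main} measures what is lost when that condition is weakened to non-degeneracy. All our statements are local. We make no claim about global identifiability, and the constants $c$ and $C$ depend on $\theta$.

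\subsubsection*{Growing depth.}
For $L\geq4$ we obtain $\Omega(w^2)\leq\log\kappa_{\max}(L,w)\leq O(w^2L\log L)$ with absolute constants. We do not determine the dependence on $L$, and we have not optimized the constants.

\section{Analyzing stability}\label{sec:upper}

\subsection{Slices and residuals}
Let $\theta$ be admissible. Select one nonzero outgoing weight of each hidden neuron. For a neuron of the first hidden layer, a nonzero incoming weight may be selected instead. The parameters that agree with $\theta$ on the selected weights form an affine space, which we call a \emph{slice}. The following lemma is essentially contained in~\cite{BMB}, and a proof is given in Appendix~\ref{app:slice}.

\begin{lemma}\label{lem:slice}
Every $\theta'$ near $\theta$ can be rescaled into a given slice, with factors tending to $1$ as $\theta'\to\theta$. On the slice, $\rmap$ is bi-Lipschitz near $\theta$.
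\end{lemma}

Define the \emph{residual} $\rho(\theta')$ as the list of the coefficients of the affine maps $\RZ^a_{\theta'}-\RZ^a_\theta$, over all patterns $a$ of $\theta$. It is a rescaling-invariant polynomial map of degree at most $L$. As each pattern occurs on an open set, $\rho(\theta')=0$ is equivalent to $\rmap(\theta')-\rmap(\theta)\in\mathtt V(\theta)$.

\begin{lemma}\label{lem:res}
An admissible $\theta$ is non-degenerate if, and only if, it is an isolated zero of $\rho$ in a slice. If $\|\theta'-\theta\|^\kappa=O(\|\rho(\theta')\|)$ on a slice near $\theta$, then $\theta$ is $\kappa$-stable from a finite subset of $\xset_\theta$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:slice}. For the second, let $F\subset\xset_\theta$ contain, for each pattern, an affine basis of the input space made of points with this pattern. For $\theta'$ near $\theta$ the activations on $F$ are unchanged, so $\|\rho(\theta')\|=O(\max_F\|\RZ_{\theta'}-\RZ_\theta\|)$. We conclude with Lemma~\ref{lem:slice}.
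\end{proof}

\begin{fact}[Gwo\'zdziewicz~\cite{Gw}]\label{fact:loj}
If a real polynomial $Q$ of degree at most $d$ in $D$ variables has an isolated zero at the origin, then $|Q(\xi)|\geq c\|\xi\|^{(d-1)^D+1}$ near the origin, for some $c>0$.
\end{fact}

Applied to $Q=\|\rho\|^2$ on a slice, this proves Theorem~\ref{th:upper}-a).

\subsection{Proof of Theorem~\ref{th:upper}-b): one hidden layer}
Use a slice that fixes incoming weights. Let $\ell_\nu$ be the pre-activation of the hidden neuron $\nu$ and $v_\nu$ its vector of outgoing weights. Consider the set $T$ of all neurons vanishing on a given hyperplane, with signs $s_\nu=\pm1$ indicating the side on which they are active.

The vectors $v_\nu$, $\nu\in T$, are linearly independent. Indeed, suppose that $\sum_Ts_\nu\beta_\nu v_\nu=0$. Adding $\epsilon\beta_\nu$ to the biases in $T$ then adds the same constant to all frozen realizations, and the output bias can cancel it. Non-degeneracy gives $\beta=0$.

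Now take a direction of the slice, written with dots, along which the derivative of $\rho$ at $\theta$ vanishes. Two patterns of $\theta$ differ exactly on $T$, hence $\sum_Ts_\nu(\dot v_\nu\ell_\nu+v_\nu\dot\ell_\nu)=0$. By independence, each $\dot\ell_\nu$ vanishes on the hyperplane. It is thus a multiple of $\ell_\nu$, and is zero since one incoming weight is fixed. This holds for every $T$, so the direction only moves the last affine layer. As $\rho$ is affine in that layer, it vanishes on a whole line, and the direction is zero by Lemma~\ref{lem:res}. The differential of $\rho$ is therefore injective on the slice, and Lemma~\ref{lem:res} applies with $\kappa=1$.\qed

\subsection{Proof of Theorem~\ref{th:upper}-c): two hidden layers}
There are about $n_1n_2$ unknowns. We change coordinates so that linear equations eliminate all but $O(n_1+n_2)$ of them.

Use the slice that fixes the first-layer weights $\alpha_i$ and the output weights $v_j$. The unknowns are the biases $b'\in\RR^{n_1}$, $\beta'\in\RR^{n_2}$, $c'\in\RR$ and the columns $W'_i\in\RR^{n_2}$ of the middle matrix. The zeros of the first layer of $\theta$ cut $\RR$ into intervals $I_0,\dots,I_p$. Call such a zero \emph{simple} if it belongs to only one neuron, and let $p_1$ be the number of simple zeros, so that $2p-p_1\leq n_1$. If $S_t$ is the set of first-layer neurons active on $I_t$, the frozen pre-activation of the second layer there is
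\begin{equation}\label{eq:Zt}
Z'_t(x)=\beta'+\sum_{i\in S_t}W'_i(\alpha_ix+b'_i).
\end{equation}
When $b'=b$, the residual is affine in $(W',\beta',c')$, hence injective by non-degeneracy. In particular $(W',\beta')\mapsto(Z'_t)_t$ is injective. So is the linear map from $W'$ to the slopes of the $Z'_t$, because a continuous function with zero slopes is a constant, which $\beta'$ can cancel. This last map does not depend on $b'$.

\smallskip\noindent\emph{New coordinates.}
Give each $I_t$ two marks $x_t^-<x_t^+$, one for each end. If the end is the simple zero of neuron $i$, its mark is the moving point $-b'_i/\alpha_i$. Otherwise it is a fixed point of $I_t$. Set
\[
Y_t^\pm=Z'_t(x_t^\pm),\qquad r_t=1/(x_t^+-x_t^-),\qquad \xi(\theta')=(b',c',r,Y).
\]
Let $\mathcal E$ be the affine space of all vectors $\xi=(b',c',r,Y)$ such that
\begin{enumerate}[i)]
\item $Y_{t-1}^+=Y_t^-$ whenever $I_{t-1}$ and $I_t$ meet at a simple zero;
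\item $c'+\sum_ja_jv_j(Y_t^\pm)_j=\RZ^a_\theta(x_t^\pm)$ for each $t$ and each pattern $a$ of $\theta$ occurring in $I_t$, where $j$ runs over the second layer.
\end{enumerate}
The vector $\xi(\theta')$ satisfies i) exactly and ii) up to $O(\|\rho(\theta')\|)$. It lies in $\mathcal E$ if, and only if, $\rho(\theta')=0$.

\smallskip\noindent\emph{Dimension of $\mathcal E$.}
Fix $b',c',r$ at their values for $\theta$. The vectors $Y$ satisfying i) form a space of dimension $n_2(2p+2-p_1)\leq n_2(n_1+2)$. Those coming from some $(W',\beta')$ form a subspace of dimension $n_2(n_1+1)$, which contains exactly one solution of ii). The solutions of i) and ii) thus have dimension at most $n_2$. Freeing $b',c',r$ gives $\dim\mathcal E\leq D:=2n_1+n_2+2$.

\smallskip\noindent\emph{Conclusion.}
The slope of $Z'_t$ is $r_t(Y_t^+-Y_t^-)$. Hence $W'$ is given by a polynomial of degree at most $2$ in $\xi(\theta')$, and $\beta'$ by one of degree at most $3$, by evaluating \eqref{eq:Zt} at $x_0^-$. Substitute these polynomials in the equations $Y_t^\pm=Z'_t(x_t^\pm)$ and $r_t(x_t^+-x_t^-)=1$. This gives a system $G(\xi)=0$ of degree at most $3$, whose solutions near $\xi(\theta)$ are the vectors $\xi(\theta')$ with $\theta'$ near $\theta$. By non-degeneracy, $\xi(\theta)$ is an isolated zero of $\|G\|^2$ in $\mathcal E$.

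Let $\xi^*$ be the projection of $\xi(\theta')$ on $\mathcal E$. Both $\|\xi^*-\xi(\theta')\|$ and $\|G(\xi^*)\|$ are $O(\|\rho(\theta')\|)$. Fact~\ref{fact:loj} with $d=6$ gives $\|\xi^*-\xi(\theta)\|^{5^D}=O(\|\rho(\theta')\|)$. The same bound follows for $\xi(\theta')-\xi(\theta)$, then for $\theta'-\theta$, and Lemma~\ref{lem:res} concludes.\qed

\section{Instability with two hidden layers}\label{sec:two}

We start with three tools that serve in both parts of Theorem~\ref{th:lower}.

\subsection{Probe networks}

\begin{definition}
A probe network is an admissible parameter $\gamma$ with scalar input, whose outputs $g_\nu$ are called probes, such that the hidden pre-activations have finitely many zeros and the zero set of each probe is a finite non-empty subset of $\xset_\gamma$.

Its probe residual $\rho_0(\gamma')$ lists the coefficients of $\big(\RZ^{a(\gamma,x)}_{\gamma'}-\RZ^{a(\gamma,x)}_{\gamma}\big)_\nu$ over the pairs $(\nu,x)$ with $g_\nu(x)=0$. We say that $\gamma$ has order $\kappa$ if, in some slice,
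\begin{enumerate}[i)]
\item $\gamma$ is an isolated zero of $\rho_0$;
\item there is a smooth curve $\gamma_\epsilon$ with $\gamma_0=\gamma$, nonzero velocity at $0$, and $\rho_0(\gamma_\epsilon)=O(\epsilon^\kappa)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:probe}
Let $\gamma$ be a probe network of order $\kappa$. For suitable $\eta_\nu>0$, the network $\theta$ with one more hidden layer given by
\begin{equation}\label{eq:clip}
\RZ_\theta=\sum_\nu\big[\sigma(g_\nu+\eta_\nu)-\sigma(g_\nu-\eta_\nu)\big]
\end{equation}
is non-degenerate and has a flex of order $\kappa$.
\end{lemma}

\begin{proof}
Near each of its zeros, $g_\nu$ is affine with nonzero slope. For small $\eta_\nu$, the set $\{|g_\nu|\leq2\eta_\nu\}$ is therefore a union of compact intervals in $\xset_\gamma$, one around each zero. Choosing the $\eta_\nu$ one after the other, we also ensure that no two new neurons vanish at the same point. The parameter $\theta$ is admissible.

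Let $\theta'$ be near $\theta$ with $\rho(\theta')=0$, rescaled so that its output weights are those of $\theta$. Across a zero of a new neuron, the pattern changes only at that neuron. The two frozen realizations differ by plus or minus its frozen pre-activation, which is thus the same for $\theta'$ and $\theta$. Let $\gamma^\pm$ be obtained from $\theta'$ by taking as outputs the pre-activations corresponding to $g_\nu\pm\eta_\nu$, with $\pm\eta_\nu$ removed from their biases. We have shown that $\rho_0(\gamma^\pm)=0$, so $\gamma^+$ and $\gamma^-$ are both rescalings of $\gamma$. They share their hidden layers, and by admissibility these determine the rescaling factors. Hence $\theta'$ is a rescaling of $\theta$, which proves non-degeneracy.

Define $\theta_\epsilon$ from $\gamma_\epsilon$ by \eqref{eq:clip}. This curve lies in a slice, so $\|\rmap(\theta_\epsilon)-\rmap(\theta)\|\geq c\epsilon$ by Lemma~\ref{lem:slice}. Fix a bounded set and let $\epsilon$ be small. Where $|g_\nu|>2\eta_\nu$, the $\nu$-th term of \eqref{eq:clip} does not change. Where $|g_\nu|\leq2\eta_\nu$, the activations of $\gamma_\epsilon$ and $\gamma$ agree, so $g_\nu$ and this term change by $O(\epsilon^\kappa)$.
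\end{proof}

The next lemma is proved in Appendix~\ref{app:pad}. It reduces Theorem~\ref{th:lower} to scalar inputs and outputs and to $L\in\{3,4\}$.

\begin{lemma}\label{lem:pad}
One can add inputs, outputs, and hidden layers of width $3$ to the network of Lemma~\ref{lem:probe} while keeping non-degeneracy and a flex of order $\kappa$.
\end{lemma}

The \emph{ruler} of length $T\geq4$ is the layer of neurons $\sigma(x-t)$, $1\leq t\leq T$, in which those with $t=2,3$ are reversed to $\sigma(t-x)$. With either orientation, a neuron with zero $t$ and outgoing weight $\omega$ contributes $\omega(x-t)$ to the difference between the affine pieces on its right and on its left. The only constraint on a combination of ruler neurons and a constant is that its leftmost slope equals $-\omega_2-\omega_3$. This gives the following.

\begin{fact}\label{fact:ruler}
A continuous function $Z$, affine on $(-\infty,1],[1,2],\dots,[T,\infty)$, is an affine function of the outputs of the ruler if, and only if, $Z(0)=2Z(1)-Z(2)-Z(3)+Z(4)$. The weights are then its slope jumps.
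\end{fact}

\subsection{Proof of Theorem~\ref{th:lower}-a): moving breakpoints}
Let $J(u)=u/(1+u)$, applied entrywise to vectors. Consider the $2k+1$ equations
\begin{equation}\label{eq:sq}
p_i+q_i=0,\qquad J(p_i)+J(q_i)-2J(p_{i+1})=0\quad(0\leq i<k),\qquad p_k=0
\end{equation}
in the $K=2k+1$ unknowns $u=(p_0,\dots,p_k,q_0,\dots,q_{k-1})$. Since $J(p)+J(-p)=2J(-p^2)$, they impose $p_{i+1}=-p_i^2$. Hence $u=0$ is an isolated solution. Starting from $p_0=\epsilon$ gives a curve on which only the last equation fails, by $\epsilon^{2^k}$.

Each equation has the form $\langle A,u\rangle=0$ (\emph{left type}) or $\langle A,J(u)\rangle=0$ (\emph{right type}). Take the ruler of length $T=2K+5$ and add the neurons $\sigma(h_i-x)$, $1\leq i\leq K$, where $t_i=2i+4$ and $h_i=t_i+\frac12$. This layer has width $6k+8$. Let $\psi$ be the function given by Fact~\ref{fact:ruler} with $\psi(3)=-3$ and $\psi(t)=(-1)^t$ for the other integers $0\leq t\leq T+1$. To each equation associate the probe
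\[
g=\psi\mp\tfrac12+\eta\sum_iA_i\,\sigma(h_i-x),
\]
with $-\frac12$ for the left type and $+\frac12$ for the right type. For small $\eta>0$, each probe has exactly one zero in each of the $T+1$ intervals of the ruler. In $(t_i,t_i+1)$, this zero is on the left or on the right of $h_i$ according to the type. Every unknown occurs in \eqref{eq:sq}, so this is a probe network $\gamma$.

Use the slice that fixes the incoming weights, and let $\gamma'$ be near $\gamma$ with $\rho_0(\gamma')=0$. Each integer breakpoint $t$ is the only breakpoint between two consecutive zeros of some probe: take the left type for $t=t_i$, the right type for $t=t_i+1$, and any probe otherwise. The difference $\omega(x-t)$ of the corresponding pieces is nonzero and unchanged, so $t$ does not move. For the same reason, the weights $\omega_2,\omega_3$ of every probe are unchanged.

Write $h'_i=h_i+\delta_i/2$ and $u_i=2\delta_i/(1-\delta_i)$, so that $J(u_i)=2\delta_i/(1+\delta_i)$. For a probe of left type, the breakpoints between its two zeros around $h_i$ are $h_i$ and $t_i+1$. Evaluating the difference of the two pieces at $t_i+1$ shows that its new weight on $\sigma(h_i'-x)$ is
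\[
\frac{\eta A_i}{1-\delta_i}=\eta A_i+\tfrac\eta2A_iu_i .
\]
For the right type, we evaluate at $t_i$ and find $\eta A_i/(1+\delta_i)=\eta A_i-\frac\eta2A_iJ(u_i)$. The leftmost slope of a probe is unchanged, and it equals minus the sum of its weights on the neurons of the form $\sigma(\,\cdot-x)$. Hence $\langle A,u\rangle=0$, respectively $\langle A,J(u)\rangle=0$. This is \eqref{eq:sq}, so $u=0$ and no breakpoint moves. At most two breakpoints lie between consecutive zeros of a probe, so the differences of pieces now determine all weights, and then the biases. Thus $\gamma'=\gamma$.

Conversely, given a small $u$, define the $h'_i$ and their weights by the formulas above. Adjust the weight of each probe at $t_i+1$, respectively $t_i$, so that the differences of its pieces at consecutive zeros are unchanged. All these pieces then change by one common affine function. The bias removes its constant term, and its slope is a fixed multiple of $\langle A,u\rangle$ or $\langle A,J(u)\rangle$. Along the curve $p_0=\epsilon$, this shows that $\gamma$ has order $2^k$. Lemma~\ref{lem:probe} gives the result, with a second hidden layer of width $2(2k+1)$.\qed

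\section{Instability with three hidden layers}\label{sec:three}

Fix a positive multiple $n$ of $3$ and let $K=n^2$. We build a probe network of order $\Fib_K$ with two hidden layers and widths $O(n)$.

\subsection{A system of $n^2$ equations in $O(n)$ rounds}
We encode the system
\begin{equation}\label{eq:fib}
u_1=u_0,\qquad u_{q+2}=u_qu_{q+1}\quad(0\leq q\leq K-3),\qquad u_{K-1}=0 .
\end{equation}
For $q=jn+i$ with $0\leq i,j<n$, give $u_q$ the \emph{row} $r(q)=i$ and the \emph{cell}
\[
c(q)=3j+(i\bmod3)+1\in\{1,\dots,3n\}.
\]
The row and the cell together determine $q$. Three consecutive unknowns have distinct rows and distinct cells, and the pair $(c(q),c(q+1))$ takes at most $4n$ values.

A row contains $n$ unknowns, a cell contains $n/3$, and each unknown occurs in at most three equations. An equation therefore shares a row or a cell with fewer than $12n$ others. By greedy coloring, we partition the equations into at most $12n$ \emph{rounds}, within each of which no row or cell is used twice.

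For each round $\tau$, introduce an auxiliary unknown $y^\tau\in\RR^{6n}$. Cell $c$ owns the coordinates $2c-1$ and $2c$, and we use the linear forms
\[
\Delta_c(y)=y_{2c-1}-y_{2c},\qquad\Sigma_c(y)=y_{2c-1}+y_{2c}.
\]
Let $e^\tau_c=0$ if $c=c(q+1)$ for an equation $u_{q+2}=u_qu_{q+1}$ of the round, and $e^\tau_c=1$ otherwise. With all forms evaluated at $y^\tau$, impose:
\begin{enumerate}
\item[(B)] $u_q\,(e^\tau_{c(q)}+\Delta_{c(q)})=\Sigma_{c(q)}$ for each $u_q$ occurring in the round;
\item[(L1)] $\Delta_c=0$ whenever $e^\tau_c=1$, and $\Sigma_c=0$ whenever the round does not use $c$;
\item[(L2)] $\Delta_{c(q+1)}=\Sigma_{c(q)}$ and $\Sigma_{c(q+2)}=\Sigma_{c(q+1)}$ for each equation $u_{q+2}=u_qu_{q+1}$ of the round;
\item[(L3)] $\Sigma_{c(1)}=\Sigma_{c(0)}$ if the round contains the first equation of \eqref{eq:fib}, and $\Sigma_{c(K-1)}=0$ if it contains the last one.
\end{enumerate}
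Over all rounds, conditions (L1)--(L3) involve at most $6n+2\cdot4n=14n$ distinct linear forms.

\begin{lemma}\label{lem:rounds}
These conditions force $u=0$ and $y^\tau=0$ for all $\tau$. For $u_q=\epsilon^{\Fib_{q+1}}$, there are polynomials $y^\tau(\epsilon)$ vanishing at $0$ that satisfy all of them except one instance of {\rm(B)}, which fails by $\epsilon^{\Fib_K}$.
\end{lemma}

\begin{proof}
The equations of a round use disjoint cells, so we treat them separately. For a product equation, (B), (L1) and the first half of (L2) amount to $\Delta_{c(q)}=\Delta_{c(q+2)}=0$ and
\[
\Sigma_{c(q)}=\Delta_{c(q+1)}=u_q,\qquad\Sigma_{c(q+1)}=u_qu_{q+1},\qquad\Sigma_{c(q+2)}=u_{q+2}.
\]
The second half of (L2) is then the equation itself. For the first and last equations, (B) and (L1) give $\Sigma_{c(q)}=u_q$, and (L3) is the equation. Now \eqref{eq:fib} gives $u_q=u_0^{\Fib_{q+1}}$ and $u_0^{\Fib_K}=0$, which proves the first claim. For the second, define $y^\tau$ by the same formulas, except that it is zero on the cell of the last equation in the round of that equation.
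\end{proof}

\subsection{The probe network}
There are two kinds of probes, \emph{monitors} and \emph{readers}. Each reader $\nu$ has a vector $A_\nu\in\RR^{6n}$. We take
\begin{itemize}
\item one \emph{row reader} for each of the $n$ rows, with $A_\nu=(-1,\dots,-1)$;
\item one \emph{linear reader} for each form in (L1)--(L3), with $A_\nu$ the coefficients of that form;
\item one \emph{idle reader}, with $A_\nu=0$.
\end{itemize}
An entry $A_{\nu j}$ is \emph{movable} if, for some $q$, $\nu$ is the reader of row $r(q)$ and $j$ belongs to cell $c(q)$. In round $\tau$, reader $\nu$ is given two \emph{positions}:
\[
(s^-_{\nu\tau},s^+_{\nu\tau})=\begin{cases}
(c(q)-1,\,c(q))&\text{if $u_q$ occurs in the round and $\nu$ reads row $r(q)$},\\
(0,\,3n)&\text{if $\nu$ reads a linear form that must vanish in the round},\\
(0,\,0)&\text{otherwise.}
\end{cases}
\]

The first hidden layer is a ruler. The second has $6n$ \emph{data} neurons, grouped in cells as above, and one \emph{control} neuron for each reader, indexed like that reader. Its width is $m\leq21n+1$ and its pre-activation is denoted $Z:\RR\to\RR^m$. Set $M=9n+3$ and $B=4(m+1)(M+1)$. For a small $\eta>0$, the $m$ monitors and the readers are
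\begin{align*}
\mu_i&=\sigma(Z_i)+\sum_{j=1}^m\sigma(Z_j)-(m+1+\eta),&
g_\nu&=\sigma(Z_\nu)-B+\eta\sum_{j=1}^{6n}A_{\nu j}\,\sigma(Z_j).
\end{align*}

We specify $Z$ as a polygonal line in $\RR^m$, by listing its vertices $Z(0),Z(1),\dots$ With $\one$ the all-ones vector, it starts with
\[
3\cdot\one\to\one\to2\cdot\one\to-\one\to2\cdot\one\to\one ,
\]
which ensures the relation of Fact~\ref{fact:ruler} whatever follows. It continues with three families of loops.

\smallskip\noindent\textbf{Round loops.}
For each round $\tau$, take $\one\to U_\tau^-\to H_\tau\to U_\tau^+\to\one$, where
\[
\begin{array}{c|ccc}
&\text{data }2c-1&\text{data }2c&\text{control }\nu\\\hline
U_\tau^\pm&-3c&-3c&B-\lambda^\pm_{\nu\tau}/(1-\lambda^\pm_{\nu\tau})\\
H_\tau&M-3c+e^\tau_c&M-3c&B+1
\end{array}
\qquad\text{and}\quad\lambda^\pm_{\nu\tau}=\frac{3s^\pm_{\nu\tau}+1}{M}.
\]

\smallskip\noindent\textbf{Reader loops.}
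These are $\one\to G(S,v)\to\one$. The data coordinates of $G(S,v)$ are $1$ on the set $S$ and $-M$ elsewhere, and $v$ is its vector of control coordinates. We use
\begin{enumerate}[a)]
\item $S=\emptyset$, with $v=2B\one$ and with $v$ equal to $2B\one$ plus each canonical basis vector;
\item $S$ equal to each cell, with $v=2B\one$;
\item $S=\{j\}$ for each data neuron $j$, with $v_\nu=B/2$ if $A_{\nu j}$ is movable and $v_\nu=2B$ otherwise.
\end{enumerate}

\smallskip\noindent\textbf{Monitor loops.}
For $1\leq j\leq m$, take $\one\to E_j\to-\one\to2\cdot\one\to\one$, where $E_j$ has $j$-th coordinate $B/2$ and all other coordinates $-1$.

\smallskip
The first and last segments extend to rays. Counting the three families, the number of segments is at most
\[
5+48n+2(24n+2)+4(21n+1)\leq200n,
\]
which bounds the length of the ruler. There are at most $36n+2$ probes.

\subsection{Where the probes vanish}
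Call a segment \emph{exposed} if it lies on the line $\RR\one$ or has $\one$ as an endpoint. The other segments are $[E_j,-\one]$ and $[U^\pm_\tau,H_\tau]$. Every vertex except the $H_\tau$ is an endpoint of an exposed segment. In the next lemma, ``active'' refers to the second hidden layer.

\begin{lemma}\label{lem:zeros}
For small $\eta$, the zeros of the probes are the following, and no hidden neuron vanishes at them.
\begin{enumerate}[a)]
\item Each monitor vanishes once on each exposed segment, with all neurons active, and once on each $[E_j,-\one]$, with only neuron $j$ active.
\item Reader $\nu$ vanishes
\begin{itemize}
\item once on the first ray, with all data neurons active;
\item once on each segment $[\one,G(S,v)]$ with $v_\nu>B$, the active data neurons being those of $S$;
\item once on each $[U^\pm_\tau,H_\tau]$, the active data neurons being those of the cells $1,\dots,s^\pm_{\nu\tau}$.
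\end{itemize}
All control neurons are active at these zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
a) On $\RR\one$, the monitors vanish only at $(1+\frac\eta{m+1})\one$, and each of our segments on this line contains that point. Any other exposed segment joins $\one$ to a vertex whose coordinates are at least $-M$, one of them being at least $B/2$. Along it, $\mu_i$ is convex, starts at $-\eta$, and has initial slope at least $B/2-1-m(M+1)>0$. It therefore vanishes once, at distance $O(\eta)$ from $\one$. On $[E_j,-\one]$ only the $j$-th coordinate varies, and it starts at $B/2>m+2$. On $[U^\pm_\tau,H_\tau]$ the control coordinates are at least $B-M>m+2$, so the monitors are positive.

b) On $\RR\one$, a reader vanishes only near $B\one$, which the first ray contains and the last does not. On the bounded segments, the function $Z_\nu$ crosses the level $B$ transversally and away from the vertices. The zeros of $g_\nu$ are $O(\eta)$-perturbations of these crossings, so it suffices to determine the signs of the coordinates there.

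On $[\one,G(S,v)]$, a crossing occurs exactly when $v_\nu>B$, after more than a third of the segment. The data coordinates outside $S$ are negative after a fraction $1/(M+1)$ of it. On the segment from $U^\pm_\tau$ to $H_\tau$, the crossing is at the fraction $\lambda=\lambda^\pm_{\nu\tau}\in(0,1)$. With $s=s^\pm_{\nu\tau}$, the coordinates of cell $c$ there are $3(s-c)+1+\lambda e^\tau_c$ and $3(s-c)+1$. They are at least $1$ if $c\leq s$ and at most $-1$ otherwise. The control coordinates are positive on all these segments, and $Z_\nu<B$ on the remaining ones.
\end{proof}

No vertex has a zero coordinate, so the hidden pre-activations have finitely many zeros. The network is admissible: the coordinates of $Z$ are non-constant, the monitor weights are positive, and the slope of $Z$ changes at every breakpoint, as checked in Step~3 below. We have thus defined a probe network $\gamma$. We use the slice that fixes the incoming weights of the ruler and the weights from the second layer to $\mu_1$.

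\subsection{The probes determine the parameter}

\begin{lemma}\label{lem:rigid}
In this slice, $\gamma$ is an isolated zero of $\rho_0$.
\end{lemma}

\begin{proof}
Let $\gamma'$ be in the slice, with $\rho_0(\gamma')=0$. On each segment, $Z'$ denotes the frozen pre-activation of its second layer, an affine function of $x$.

\smallskip\noindent\emph{Step 1: the monitors.}
Let $\Gamma=I+\one\one^\top$ be the weight matrix of the monitors and $b$ their bias vector. Their zeros on $[E_j,-\one]$ give
\[
\Gamma'_{ij}Z'_j+b'_i=\Gamma_{ij}Z_j+b_i\qquad\text{for all }i,
\]
as affine functions. Since $\Gamma'_{1j}=\Gamma_{1j}\neq0$, the functions $Z'_j$ and $Z_j$ have the same nonzero slope. Hence the $j$-th columns of $\Gamma'$ and $\Gamma$ are equal, and $b'-b$ is a multiple of this column. This holds for every $j$ and $\Gamma$ is invertible, so $\Gamma'=\Gamma$ and $b'=b$. It follows that $Z'_j=Z_j$ on $[E_j,-\one]$. On an exposed segment the monitors give $\Gamma Z'=\Gamma Z$, that is $Z'=Z$.

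\smallskip\noindent\emph{Step 2: the readers.}
The segments of the reader loops are exposed. When $v_\nu>B$, we evaluate the frozen piece of reader $\nu$ at the vertex $G(S,v)$. This shows that the following sum is unchanged: its bias, plus its control weights applied to $v$, plus its data weights on $S$.

In the loops of kind a), the vectors $v$ form an affine basis, so the bias and all control weights are unchanged. By those of kind c), the non-movable data weights are unchanged. By those of kind b), the sum of the weights on each cell is unchanged. There are thus numbers $u_0,\dots,u_{K-1}$ such that the only change in the readers is
\begin{equation}\label{eq:movable}
(A'_{\nu,2c-1},A'_{\nu,2c})=(-1+u_q,\,-1-u_q),\qquad c=c(q),\ \ \nu\text{ the reader of row }r(q).
\end{equation}

\smallskip\noindent\emph{Step 3: the breakpoints.}
Consecutive frozen pieces of $Z'$ agree at the zero of the corresponding ruler neuron of $\gamma'$. This zero is therefore unchanged as soon as some coordinate of $Z$ has distinct slopes on the two segments and is unchanged on both. We check that there always is such a coordinate.
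\begin{itemize}
\item At a vertex between two exposed segments, all coordinates are unchanged. The slopes differ, because the affine function $(\Gamma Z+b)_1$ of $Z$ is nonzero at the vertex and vanishes on each side of it.
\item At the two ends of $[E_j,-\one]$, coordinate $j$ is unchanged on both sides and reverses direction.
\item At $U^\pm_\tau$ and $H_\tau$, use the control neuron of the idle reader. By Step~2, the zeros of this reader show that this coordinate is unchanged on $[U^\pm_\tau,H_\tau]$. Its four slopes along the loop are $B-\frac M{M-1}$, $\frac M{M-1}$, $-\frac M{M-1}$ and $\frac M{M-1}-B$, which are distinct.
\end{itemize}
The first layer is thus unchanged, and $Z'$ is a polygonal line with the same vertices as $Z$, except possibly for new vertices $H'_\tau$.

\smallskip\noindent\emph{Step 4: the rounds.}
The zero of reader $\nu$ on $[U^\pm_\tau,H_\tau]$ gives, at the endpoint $H_\tau$,
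\begin{equation}\label{eq:H}
(H'_\tau-H_\tau)_\nu+\eta\sum_{j\leq2s^\pm_{\nu\tau}}\big(A'_{\nu j}(H'_\tau)_j-A_{\nu j}(H_\tau)_j\big)=0 .
\end{equation}
Subtracting the equations for the two signs eliminates the control coordinate:
\begin{equation}\label{eq:block}
\sum_{2s^-_{\nu\tau}<j\leq2s^+_{\nu\tau}}\big(A'_{\nu j}(H'_\tau)_j-A_{\nu j}(H_\tau)_j\big)=0 .
\end{equation}
Let $y^\tau$ be the data part of $H'_\tau-H_\tau$. For a linear reader with positions $(0,3n)$, equation \eqref{eq:block} says that its form vanishes at $y^\tau$. For a row reader with positions $(c-1,c)$, where $c=c(q)$, it reads $u_q(e^\tau_c+\Delta_c(y^\tau))-\Sigma_c(y^\tau)=0$ by \eqref{eq:movable}. For positions $(0,0)$ it is void.

The equations \eqref{eq:block} are therefore exactly (B) and (L1)--(L3). Lemma~\ref{lem:rounds} gives $u=0$ and $y^\tau=0$, and \eqref{eq:H} then gives $H'_\tau=H_\tau$. Hence $Z'=Z$, which determines the weights and biases of the second layer, and $\gamma'=\gamma$.
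\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}-b): the flex}
Take the curve $u(\epsilon),y^\tau(\epsilon)$ of Lemma~\ref{lem:rounds}. Define $\gamma_\epsilon$ by keeping the ruler and the monitors, changing the readers according to \eqref{eq:movable}, and moving only the vertices $H_\tau$. Their data part is moved by $y^\tau(\epsilon)$, and their control part is chosen to satisfy \eqref{eq:H} with the minus sign. By Fact~\ref{fact:ruler}, this defines a polynomial curve in the slice. Its velocity at $0$ is nonzero because $u_0=\epsilon$.

We go through the zeros listed in Lemma~\ref{lem:zeros}. The monitors vanish only on segments where $Z$ is unchanged, so they contribute nothing to $\rho_0(\gamma_\epsilon)$. The change \eqref{eq:movable} has no effect on a cell whose two neurons are both inactive, or both active with equal values. This covers the zeros of the readers on the first ray and on the loops of kinds a) and b). On a loop of kind c), a reader vanishes only if its weight on the single active data neuron is not movable.

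There remain the segments $[U^\pm_\tau,H_\tau]$. The frozen piece of a reader is unchanged at the endpoint $U^\pm_\tau$, where the two coordinates of each cell are equal. Its change at the other endpoint is the left-hand side of \eqref{eq:H}. This is zero for the minus sign, and is $\eta$ times the left-hand side of \eqref{eq:block} for the plus sign. Lemma~\ref{lem:rounds} gives $\rho_0(\gamma_\epsilon)=O(\epsilon^{\Fib_K})$.

Together with Lemma~\ref{lem:rigid}, this shows that $\gamma$ has order $\Fib_K$. Lemma~\ref{lem:probe} yields a non-degenerate network with a flex of this order and hidden widths at most $200n$, $21n+1$ and $72n+4$. Lemma~\ref{lem:pad} extends it to all $L\geq4$ and all input and output dimensions. Finally, $\Fib_K\geq2^{K/2}$ since $K\geq9$.\qed

\appendix

\section{Proof of Lemma~\ref{lem:slice}}\label{app:slice}
Rescale the hidden layers from the last to the first, giving each selected weight its value in $\theta$. No step alters a weight set earlier. The factors are uniquely determined, smooth in $\theta'$, and equal to $1$ at $\theta$. In particular, any two slices are related near $\theta$ by a diffeomorphism that preserves $\rmap$, and we may assume that all selected weights are outgoing.

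Following the selected edges from a hidden neuron $\nu$ leads to an output. The product $\pi_\nu$ of the weights on this path is nonzero and constant on the slice. Set $\pi_\nu=1$ for an output neuron. The bias of $\nu$ is a coordinate of $\rmap(\theta')$ divided by $\pi_\nu$. For an edge $\mu\to\nu$, admissibility provides a path from an input to $\mu$, possibly without edges, whose weights are nonzero near $\theta$. The weight of $\mu\to\nu$ is a coordinate of $\rmap(\theta')$ divided by $\pi_\nu$ and by these weights. By induction on the layers, $\theta'$ is a rational function of $\rmap(\theta')$ whose denominators do not vanish at $\rmap(\theta)$. As $\rmap$ is polynomial, the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:pad}}\label{app:pad}
Fix a slice of $\theta$ that selects only outgoing weights. By Lemma~\ref{lem:slice}, we may assume that the flex lies in it, with $\|\theta_\epsilon-\theta\|\geq c\epsilon$. We add layers first, then outputs, then inputs.

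\smallskip\noindent\textbf{Layers.}
The function $\varphi_0(x)=2\sigma(x+1)-2\sigma(-x)+3\sigma(1-x)-\frac92$ has slopes $-1,1,-1,2$, and takes the values $-\frac12,\frac12,-\frac12$ at $-1,0,1$. Let $\varphi=\Lambda\varphi_0$, with $\Lambda$ so large that all zeros of the hidden neurons of $\theta$ lie in $(-\Lambda/2,\Lambda/2)$. Then $\RZ_\theta\circ\varphi$ is realized by an admissible network $\tilde\theta$ with a new first layer of width $3$. Its hidden neurons still have finitely many zeros. Extend the slice by selecting the three new incoming weights.

Let $\tilde\theta'$ be a nearby zero of the residual in this slice. Freeze the new layer on one of the four pieces of $\varphi$, and take that affine piece as the input variable. This gives a parameter of the old architecture, in the old slice and near $\theta$. Every pattern of $\theta$ occurs on the piece, so this parameter has zero residual and equals $\theta$. Hence all later layers are unchanged, and so are the four frozen pre-activations of each old first-layer neuron. Their successive differences determine the three new breakpoints and the weights leaving the new layer. The biases follow, so $\tilde\theta'=\tilde\theta$.

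The networks $\RZ_{\theta_\epsilon}\circ\varphi$ lie in the extended slice, at a distance from $\tilde\theta$ comparable to $\|\theta_\epsilon-\theta\|$. By Lemma~\ref{lem:slice} they form a flex of order $\kappa$. This operation can be repeated.

\smallskip\noindent\textbf{Outputs.}
Add outputs with zero weights and biases. For a nearby zero of the residual in the slice, the original output determines all old parameters. Each neuron of the last hidden layer has a zero across which no other neuron changes status. Comparing the frozen realizations on both sides shows that its new outgoing weights vanish, and then so do the new biases.

\smallskip\noindent\textbf{Inputs.}
Add inputs with zero weights, and take a nearby zero of the residual in the slice. Set the new inputs to $0$, or to a canonical basis vector. In each case we get a parameter of the old slice, near the old network and with zero residual, hence equal to the old network. The first-layer biases of these parameters differ by the new weights, which therefore vanish.

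\smallskip
In the last two cases, the flex is extended by zero.\qed

\end{document}
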